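\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pemp}{\widehat{\mathbb{P}}}
\newcommand{\cvar}[1]{{\rm CVaR}^{\alpha}_{#1}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bxi}{\pmb{\xi}}
\newcommand{\hxi}{\hat{\pmb{\xi}}}
\newcommand{\oxi}{\overline{\pmb{\xi}}}

\begin{document}

\title{Short proofs for Wasserstein robust combinatorial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits combinatorial problems in which the Conditional Value at Risk of the cost is minimized against a Wasserstein ball around a sample. Two theorems of Jackiewicz, Kasperski and Zieli\'nski are proved directly from the definitions. Their reformulation for the unrestricted support set is obtained by moving a single atom, without duality or a minimax theorem. Their strong NP-hardness result is obtained from one instance with 0-1 costs, which serves for all risk levels at once. The reformulation is also corrected for risk levels smaller than the inverse of the sample size.
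\end{abstract}

\section{Introduction}

When the costs in a combinatorial problem are known only through a sample of size $N$, one can guard against all distributions within Wasserstein distance $\epsilon$ of the empirical one. Wang et al.~\cite{WYSZ20} studied this model for shortest paths, with the Conditional Value at Risk (CVaR) at level $\alpha$ as the criterion. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23} extended it to arbitrary 0-1 problems and proved two principal theorems. The first says that the problem is strongly NP-hard for every $\alpha\in(0,1)$, even for a very simple feasible set \cite[Theorem~2]{JKZ23}. The second says that, if all nonnegative costs can occur, the robust objective is the empirical CVaR plus a multiple of the dual norm of the solution \cite[Theorem~3]{JKZ23}. We give simpler proofs of both.

The hardness proof in~\cite{JKZ23} starts from the known hardness of a min-max problem. It writes CVaR as an ordered weighted average by linear programming duality, and pads the sample with expensive dummy realizations whose number is tuned to $\alpha$ (see also~\cite{KZ17}). We reduce directly from three-dimensional matching, so that all solutions have the same mean cost. It then suffices to know that CVaR exceeds the mean unless the cost is constant. This fact is classical, and so is the use of matchings to encode load balancing (see, e.g.,~\cite{LST90}). Together they remove the min-max problem, the padding and the ordered weights.

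The reformulation is proved in~\cite{JKZ23} by a minimax exchange and three duality arguments. For distributions on the whole space, the underlying formula is older. Pflug, Pichler and Wozabal~\cite{PPW12} and Wozabal~\cite{W14} obtained it for a class of convex risk measures. It has also been derived from Wasserstein duality~\cite{KSW24,WYSZ20,ZYG22}, by projection to a one-dimensional ball~\cite{WLM22}, and from a duality-free theory of worst-case expectations~\cite{CLT24}. Our proof is closest to~\cite{PPW12,W14}, and its plan is theirs: prove a Lipschitz bound, and shift mass to attain it. They construct and evaluate the shift using a subgradient from the dual representation of the risk measure. We show that, for an empirical distribution, this tool is unnecessary. Moving one atom adds a constant to the function whose infimum defines CVaR, on the only half-line that matters. The same step respects the nonnegativity of the costs and handles the $N$-point model used in~\cite{JKZ23}. It also shows that this model differs from the Wasserstein one when $\alpha<1/N$, so we determine the correct constant for each.

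Section~\ref{sec2} fixes the notation. Section~\ref{sec3} proves the hardness result and Section~\ref{sec41} the reformulation. Section~\ref{sec42} checks that the approximation guarantee of~\cite{JKZ23} holds in both models. The only outside results we use are H\"older's inequality and the NP-completeness of three-dimensional matching.

\section{Problem formulation}
\label{sec2}

Let $\mathcal{X}\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem $\mathcal{P}$, and let the cost vector $\bxi$ range over a convex set $\Xi\subseteq\Rset^n_+$. Write $[N]=\{1,\dots,N\}$ and $[y]_+=\max\{0,y\}$. For a distribution $\Prob$ on $\Xi$ and $\alpha\in(0,1]$, the CVaR of a solution $\bx$ is defined by~\cite{RU00}
\begin{equation}
\label{defcvar}
\cvar{\Prob}(\bx)=\inf_{t\in\Rset} g_{\Prob}(t),\qquad
g_{\Prob}(t)=t+\frac{1}{\alpha}{\rm E}_{\Prob}[\bxi^T\bx-t]_+ .
\end{equation}
The solution to which $g_\Prob$ refers will be clear from the context. A tuple $(\bxi_1,\dots,\bxi_N)$ stands for the distribution that gives mass $1/N$ to each entry, with repetitions allowed. The sample is $\Pemp=(\hxi_1,\dots,\hxi_N)\in\Xi^N$, and $\textsc{CVaR}~\mathcal{P}$ is the problem of minimizing $\cvar{\Pemp}(\bx)$ over $\mathcal{X}$.

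Fix $\epsilon\geq 0$ and $q,q'\in[1,\infty]$ with $1/q+1/q'=1$. The Wasserstein distance $d_W(\Prob,\mathbb{Q})$ is the infimum of ${\rm E}\|\bxi-\pmb{\eta}\|_q$ over all joint distributions of $(\bxi,\pmb{\eta})$ with marginals $\Prob$ and $\mathbb{Q}$. We consider the Wasserstein ball and its $N$-point counterpart,
\begin{align*}
\mathbb{B}_\epsilon&=\{\Prob \text{ on } \Xi:\ d_W(\Prob,\Pemp)\leq\epsilon\},\\
\mathcal{B}^N_\epsilon&=\Big\{(\bxi_1,\dots,\bxi_N)\in\Xi^N:\ \sum_{i=1}^N\|\bxi_i-\hxi_i\|_q\leq N\epsilon\Big\}.
\end{align*}
Pairing $\bxi_i$ with $\hxi_i$ shows that $\mathcal{B}^N_\epsilon\subseteq\mathbb{B}_\epsilon$. The corresponding robust problems are
\begin{align}
&\min_{\bx\in\mathcal{X}}\ \sup_{\Prob\in\mathbb{B}_\epsilon}\cvar{\Prob}(\bx),\label{full}\\
&\min_{\bx\in\mathcal{X}}\ \sup_{\Prob\in\mathcal{B}^N_\epsilon}\cvar{\Prob}(\bx).\label{npoint}
\end{align}
In~\cite{JKZ23}, the problem $\textsc{Distr}~\mathcal{P}$ is defined as~(\ref{full}), identified with~(\ref{npoint}) by Lemma~1 of that paper, and then studied in the form~(\ref{npoint}). We do not use that lemma, and we treat both forms.

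\section{Complexity of minimizing the Conditional Value at Risk}
\label{sec3}

Let $\Prob=(\bxi_1,\dots,\bxi_N)$ and $y_i=\bxi_i^T\bx$. Since $t-y=[t-y]_+-[y-t]_+$, we have
\begin{equation}
\label{gap}
g_{\Prob}(t)-\frac1N\sum_{i=1}^N y_i=\frac1N\sum_{i=1}^N\Big([t-y_i]_+ +\Big(\frac1\alpha-1\Big)[y_i-t]_+\Big).
\end{equation}
In particular, CVaR is never smaller than the mean.

In the \textsc{Representatives Selection} problem (\textsc{RS}), the $n$ elements are split into disjoint groups, and a feasible solution picks exactly one element of every group. The following result contains \cite[Theorem~2]{JKZ23}.

\begin{thm}
\label{thmhard}
For every $\alpha\in(0,1)$, \textsc{CVaR RS} with $N$ given in the input is strongly NP-hard, even if all costs are $0$ or $1$.
\end{thm}

\begin{proof}
In \textsc{3-Dimensional Matching} we are given disjoint sets $U,V,W$ of size $k$ and a set of triples $\mathcal{T}\subseteq U\times V\times W$. It is NP-complete to decide whether $\mathcal{T}$ contains a perfect matching, that is, a set of triples covering each point exactly once~\cite{K72}. We may assume that every point lies in some triple.

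Take the triples as elements, and group them by their point in $U$. For each of the $N=2k$ points $i\in V\cup W$, create a realization $\hxi_i$ in which a triple costs $1$ if it contains $i$, and $0$ otherwise. For a feasible $\bx$, the cost $y_i=\hxi_i^T\bx$ counts the chosen triples that contain $i$. Each of the $k$ chosen triples is counted twice, so the $y_i$ have mean~$1$. Hence $\bx$ is a perfect matching exactly when the $y_i$ are all equal.

If they are all equal, then $\cvar{\Pemp}(\bx)\leq g_{\Pemp}(1)=1$. Otherwise, two of them differ by at least~$1$. With $\kappa=\min\{1,\frac1\alpha-1\}>0$, identity~(\ref{gap}) then gives, for all $t$,
$$
g_{\Pemp}(t)\geq 1+\frac{\kappa}{N}\sum_{i}|y_i-t|\geq 1+\frac{\kappa}{N}.
$$
So the optimal value is at most $1$ if and only if a perfect matching exists.
\end{proof}

As in~\cite{JKZ23}, one can draw each group as a bundle of parallel arcs and join the bundles in series. The feasible selections are then exactly the paths between the two end nodes, and also exactly the spanning trees. For $\epsilon=0$, both~(\ref{full}) and~(\ref{npoint}) coincide with $\textsc{CVaR}~\mathcal{P}$. This gives \cite[Corollaries~1 and~2]{JKZ23}:

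\begin{cor}
\label{corhard}
For every $\alpha\in(0,1)$, problems~(\ref{full}) and~(\ref{npoint}) are strongly NP-hard for \textsc{RS}, and for \textsc{Shortest Path} and \textsc{Spanning Tree} in series-parallel graphs.
\end{cor}

\section{Solving the robust problem}

\subsection{The unrestricted support set}
\label{sec41}

Equality~(\ref{resn}) below is \cite[Theorem~3]{JKZ23}, and~(\ref{resfull}) is its counterpart for the whole ball.

\begin{thm}
\label{thmref}
Let $\Xi=\Rset^n_+$, $\alpha\in(0,1]$ and $\gamma=\min\{N,\frac1\alpha\}$. For every $\bx\in\{0,1\}^n$,
\begin{align}
\max_{\Prob\in\mathbb{B}_\epsilon}\cvar{\Prob}(\bx)&=\cvar{\Pemp}(\bx)+\frac{\epsilon}{\alpha}\|\bx\|_{q'},\label{resfull}\\
\max_{\Prob\in\mathcal{B}^N_\epsilon}\cvar{\Prob}(\bx)&=\cvar{\Pemp}(\bx)+\gamma\epsilon\|\bx\|_{q'}.\label{resn}
\end{align}
\end{thm}

\begin{proof}
The case $\bx=\pmb{0}$ is trivial, so let $\bx\neq\pmb{0}$ and put $r=\epsilon\|\bx\|_{q'}$. By H\"older's inequality,
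$$
[\bxi^T\bx-t]_+\leq[\pmb{\eta}^T\bx-t]_+ +\|\bx\|_{q'}\|\bxi-\pmb{\eta}\|_q .
$$
Let $\Prob\in\mathbb{B}_\epsilon$. Take expectations under a joint distribution with marginals $\Prob$ and $\Pemp$, and then the infimum over such distributions. This yields $g_{\Prob}(t)\leq g_{\Pemp}(t)+r/\alpha$ for all $t$, which proves ``$\leq$'' in~(\ref{resfull}).

Now let $\hxi_1$ be a realization with the largest cost $\tau=\hxi_1^T\bx$. Form $\Prob^*$ from $\Pemp$ by moving the mass $m=\min\{\alpha,\frac1N\}$ from $\hxi_1$ to
$$
\hxi_1+\frac{\epsilon}{m}\,\frac{\bx}{\|\bx\|_q}\in\Rset^n_+ .
$$
This mass travels the distance $\epsilon/m$, so $\Prob^*\in\mathbb{B}_\epsilon$. Its cost rises from $\tau$ to $\tau+r/m$, because $\bx^T\bx=\|\bx\|_q\|\bx\|_{q'}$ for a 0-1 vector. Therefore
$$
g_{\Prob^*}(t)=
\begin{cases}
g_{\Pemp}(t)+r/\alpha & \text{if } t\leq\tau,\\[2pt]
t+\frac{m}{\alpha}\,[\tau+r/m-t]_+ & \text{if } t\geq\tau.
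\end{cases}
$$
The second expression is nondecreasing in $t$, since $m\leq\alpha$. So the infimum of $g_{\Prob^*}$ may be taken over $t\leq\tau$, where $g_{\Prob^*}(t)\geq\cvar{\Pemp}(\bx)+r/\alpha$. This proves~(\ref{resfull}).

If $\alpha\geq 1/N$, then a whole realization was moved. Thus $\Prob^*\in\mathcal{B}^N_\epsilon\subseteq\mathbb{B}_\epsilon$, and~(\ref{resn}) follows. If $\alpha\leq 1/N$, then the CVaR under any $\Prob=(\bxi_1,\dots,\bxi_N)$ equals the largest cost $\mu=\max_i\bxi_i^T\bx$, because
$$
g_{\Prob}(t)\geq t+[\mu-t]_+\geq\mu=g_{\Prob}(\mu).
$$
Hence neither side of~(\ref{resn}) changes when $\alpha$ is replaced by $1/N$, and that case is already proved.
\end{proof}

Thus \cite[Theorem~3]{JKZ23} holds as stated for problem~(\ref{npoint}) at every risk level, and for problem~(\ref{full}) when $\alpha\geq 1/N$. If $\alpha<1/N$, $\epsilon>0$ and $\bx\neq\pmb{0}$, then~(\ref{resfull}) is strictly larger than~(\ref{resn}). In this range \cite[Lemma~1]{JKZ23} fails, and the factor for problem~(\ref{full}) must be $1/\alpha$ rather than $N$. This agrees with the known fact that a worst distribution may need $N+1$ atoms \cite[Example~5]{KENS19}.

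The difference can change the optimal solution. Take $N=1$, $\alpha=\frac12$, $q=\infty$, $\epsilon=2$, $\hxi_1=(3,0,0)$ and $\mathcal{X}=\{(1,0,0),(0,1,1)\}$. The two solutions have the values $7$ and $8$ in~(\ref{full}), but $5$ and $4$ in~(\ref{npoint}).

\subsection{A bounded convex support set}
\label{sec42}

Since the two problems can differ, we also check that the approximation guarantee \cite[Theorem~4]{JKZ23} holds for both. The argument here is that of~\cite{JKZ23}, with the ordered weights replaced by a comparison on a half-line.

Let $\Xi$ be convex, closed and bounded, let $\oxi\in\Xi$, and define $\pmb{\zeta}$ by $\zeta_j=\max_{\bxi\in\Xi}\xi_j$. Put $l=\lceil\alpha N\rceil$, and let $c\geq1$ satisfy $\|\oxi-\hxi_i\|_q\leq c\epsilon N/l$ for all $i\in[N]$. The distorted sample is $\Prob'=(\bxi_1',\dots,\bxi_N')$, where $\bxi_i'=(1-\frac1c)\hxi_i+\frac1c\oxi\in\Xi$.

\begin{thm}
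Suppose that $\bx'$ minimizes $\cvar{\Prob'}$ over $\mathcal{X}$ and that $\pmb{\zeta}^T\bx'\leq b\,\oxi^T\bx'$, where $b\geq 1$. Then $\bx'$ is a $bc$-approximate solution of both~(\ref{full}) and~(\ref{npoint}).
\end{thm}

\begin{proof}
Let $\Phi$ be the objective function of either problem, and fix $\bx\in\mathcal{X}$. Number the realizations so that $(\bxi_i')^T\bx$ is nonincreasing in $i$, and put $\tau=(\bxi_l')^T\bx$. By the choice of $c$,
$$
\mathbb{Q}=(\bxi_1',\dots,\bxi_l',\hxi_{l+1},\dots,\hxi_N)\in\mathcal{B}^N_\epsilon .
$$
For $t\geq\tau$, the last $N-l$ realizations contribute nothing to $g_{\Prob'}(t)$, so $g_{\mathbb{Q}}(t)\geq g_{\Prob'}(t)$. On $(-\infty,\tau]$ the function $g_{\mathbb{Q}}$ is nonincreasing, as its slopes are at most $1-\frac{l}{\alpha N}\leq0$. Hence $\Phi(\bx)\geq\cvar{\mathbb{Q}}(\bx)\geq\cvar{\Prob'}(\bx)$.

Taking $t=\pmb{\zeta}^T\bx'$ in~(\ref{defcvar}) gives $\Phi(\bx')\leq\pmb{\zeta}^T\bx'$. Also, $c\,\bxi_i'\geq\oxi$ componentwise, and CVaR is at least the mean. Therefore
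$$
\Phi(\bx')\leq b\,\oxi^T\bx'\leq bc\,\cvar{\Prob'}(\bx')\leq bc\,\cvar{\Prob'}(\bx)\leq bc\,\Phi(\bx),
$$
as required.
\end{proof}

For a hyperrectangle one can take $\oxi=\pmb{\zeta}$ and $b=1$, which gives \cite[Theorem~5]{JKZ23}.

\section{Conclusions}

We have derived the hardness result and the reformulation of~\cite{JKZ23} from the function of one variable that defines CVaR. The reduction does not depend on the risk level, and the worst distribution for the unrestricted support set differs from the sample by one moved atom. For that support set, the Wasserstein model and the $N$-point model agree when $\alpha\geq1/N$, and they can have different optimal solutions otherwise. We have not determined when the two models agree for bounded support sets. This question matters for exact algorithms built on formulation~(\ref{npoint}).

\begin{thebibliography}{99}

\bibitem{CLT24}
H.~T.~M. Chu, M.~Lin, and K.-C. Toh.
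\newblock Wasserstein distributionally robust optimization and its tractable regularization formulations.
\newblock arXiv:2402.03942, 2024.

\bibitem{JKZ23}
M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski.
\newblock Wasserstein robust combinatorial optimization problems.
\newblock arXiv:2312.12769, 2023.

\bibitem{K72}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
\newblock Risk averse single machine scheduling -- complexity and approximation.
\newblock arXiv:1712.03371, 2017.

\bibitem{KENS19}
D.~Kuhn, P.~Mohajerin Esfahani, V.~A. Nguyen, and S.~Shafieezadeh-Abadeh.
\newblock Wasserstein distributionally robust optimization: theory and applications in machine learning.
\newblock arXiv:1908.08729, 2019.

\bibitem{KSW24}
D.~Kuhn, S.~Shafiee, and W.~Wiesemann.
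\newblock Distributionally robust optimization.
\newblock arXiv:2411.02549, 2024.

\bibitem{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
\newblock Approximation algorithms for scheduling unrelated parallel machines.
\newblock {\em Mathematical Programming}, 46:259--271, 1990.

\bibitem{PPW12}
G.~Ch. Pflug, A.~Pichler, and D.~Wozabal.
\newblock The $1/N$ investment strategy is optimal under high model ambiguity.
\newblock {\em Journal of Banking and Finance}, 36:410--417, 2012.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev.
\newblock Optimization of conditional value-at-risk.
\newblock {\em The Journal of Risk}, 2:21--41, 2000.

\bibitem{WYSZ20}
Z.~Wang, K.~You, S.~Song, and Y.~Zhang.
\newblock Wasserstein distributionally robust shortest path problem.
\newblock {\em European Journal of Operational Research}, 284:31--43, 2020.

\bibitem{W14}
D.~Wozabal.
\newblock Robustifying convex risk measures for linear portfolios: a nonparametric approach.
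\newblock {\em Operations Research}, 62:1302--1315, 2014.

\bibitem{WLM22}
Q.~Wu, J.~Y.-M. Li, and T.~Mao.
\newblock On generalization and regularization via Wasserstein distributionally robust optimization.
\newblock arXiv:2212.05716, 2022.

\bibitem{ZYG22}
L.~Zhang, J.~Yang, and R.~Gao.
\newblock A short and general duality proof for Wasserstein distributionally robust optimization.
\newblock arXiv:2205.00362, 2022.

\end{thebibliography}

\end{document}
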